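\documentclass[12pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\Ee}{\mathds{E}}
\newcommand{\Pp}{\mathds{P}}
\newcommand{\Qq}{\mathds{Q}}
\newcommand{\Ww}{\mathds{W}}
\newcommand{\I}{\mathds{1}}
\newcommand{\Escr}{\mathscr{E}}
\newcommand{\Fscr}{\mathscr{F}}
\newcommand{\Hscr}{\mathscr{H}}
\newcommand{\Iscr}{\mathscr{I}}
\newcommand{\Vscr}{\mathscr{V}}
\newcommand{\Bscr}{\mathscr{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ms}{\mathsf{M}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\Qs}{\mathsf{Q}}
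\newcommand{\Hs}{\mathsf{H}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eup}{\mathrm{e}}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\allowdisplaybreaks

\title{\textbf{A free field formula and a comparison principle for empirical measures of ultracontractive Markov processes in $p$-Wasserstein distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine, up to constants depending only on $p\geq1$, the mean $p$-Wasserstein cost between the empirical measure of a stationary reversible Markov chain and its invariant law. The state space is any complete separable metric space. We assume a finite $p$-th moment, a positive semidefinite transition operator, and that a logarithmically weighted Green function is bounded by the number of steps. The answer is the matching cost of an independent sample plus the transport cost of a Gaussian free field. If the chain is the skeleton of a symmetric process, the same sum bounds the cost of every stationary process with a larger Dirichlet form, whatever its antisymmetric part.

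For $\alpha$-subordinated processes on compact Ahlfors regular spaces, under an on-diagonal heat kernel bound and a moment bound, this gives the exact order of convergence for all $\alpha\in(0,1]$ in terms of a fractional Gaussian field. The order is shared by all symmetric processes with comparable Dirichlet forms, and no divergence-free drift makes it worse. On general spaces a drift can increase the cost by an arbitrarily large factor.
\end{abstract}

\section{Introduction and Main Results}

Let $\zeta_1,\zeta_2,\dots$ be independent random variables with law $\mu$. The optimal matching problem asks for the size of
\[
 \Ms_n:=\Ee\Big[\Ww_p^p\Big(\frac1n\sum_{k=1}^n\delta_{\zeta_k},\mu\Big)\Big].
\]
For the uniform law on $[0,1]^d$ its order is $n^{-p/2}$, $(n^{-1}\log n)^{p/2}$ or $n^{-p/d}$, according as $d=1$, $d=2$ or $d\geq3$; see \cite{AKT,Le}. The PDE approach of Ambrosio, Stra and Trevisan \cite{AST} explains these orders by linearising the transport problem to a negative Sobolev norm.

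This approach has been carried over to diffusions \cite{WZ,WWZ} and to their subordinations \cite{WW,W1}. Schilling and Wu \cite{SW} consider the generator $-(-L)^\alpha+Z$, where $L$ is a weighted Laplacian on a compact $d$-dimensional manifold and $Z$ is a divergence-free $C^1$ vector field. They bound the mean cost $\Ww_p^p$ of the empirical measure at time $T$ by a multiple of $\gamma_{\alpha,d}(T)^p$, where
\begin{equation}\label{gamma}
 \gamma_{\alpha,d}(T)=\begin{cases}T^{-1/2},&d<2+2\alpha,\\ (T^{-1}\log T)^{1/2},&d=2+2\alpha,\\ T^{-1/(d-2\alpha)},&d>2+2\alpha,\end{cases}
\end{equation}
and they obtain a matching lower bound if $Z=0$ or $\alpha>1/2$. The abstract versions of the method \cite{W1,W2,WWZ} need a length space, a carr\'e du champ and gradient estimates. Results under weaker hypotheses, such as \cite{BL,SWWZ}, are upper bounds and need not be sharp for a given process.

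The probabilistic input of \cite{SW} is a Bernstein inequality which sees only the symmetric part of the generator. Everything else there is Riemannian analysis. This suggests two questions. Which quantity gives the exact rate when there is no differential structure? And is it a general principle that the rate depends monotonically on the Dirichlet form, so that a drift cannot do harm? We answer both for ultracontractive processes.

Throughout, $p\in[1,\infty)$, $(M,\rho)$ is a complete separable metric space, and $\mu$ is a probability measure on $M$ with finite $p$-th moment. For finite measures $\nu,\nu'$ of equal mass, $\Ww_p^p(\nu,\nu')$ is the infimum of $\int\rho^p\,\dd\pi$ over all $\pi$ with marginals $\nu$ and $\nu'$. \emph{All chains and processes are stationary with law $\mu$}, and processes have right-continuous paths. The transport cost of a Gaussian field $\Upsilon$ on $M$ with $\mu(\Upsilon)=0$ is
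\[
 \Gs(\Upsilon):=\Ee\big[\Ww_p^p\big((1+\Upsilon^+)\mu,(1+\Upsilon^-)\mu\big)\big].
\]
For $p=1$ this is the expected supremum of $\mu(f\Upsilon)$ over all $1$-Lipschitz functions $f$.

Let $P$ be a Markov kernel which is symmetric and positive semidefinite on $L^2(\mu)$, and let $n\geq1$ be an integer. Our basic hypothesis is
\begin{equation}\label{H}
 \Big\|\sum_{m=1}^\infty\log(\eup m)\,(P^m-\mu)\Big\|_{1\to\infty}\leq n. \tag{H}
\end{equation}
It does not involve the metric. Let $\Gamma$ be the centred Gaussian field in $L^2(\mu)$ with covariance operator
\[
 \frac1n\sum_{m=1}^\infty(P^m-\mu).
\]
This is the free field of the chain without its white noise part. By \eqref{H}, $\Ee[\Gamma(x)^2]\leq1$ almost everywhere.

\begin{theorem}[Exact rate]\label{T1}
Let $(Y_k)$ be the chain with kernel $P$ and set $\xi_n:=\frac1n\sum_{k=1}^n\delta_{Y_k}$. If \eqref{H} holds, then, with constants depending only on $p$,
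\[
 \Ee[\Ww_p^p(\xi_n,\mu)]\asymp\Ms_n+\Gs(\Gamma).
\]
\end{theorem}

Now let $\widehat X$ be a symmetric Markov process with semigroup $(\widehat P_t)$ and Dirichlet form $\widehat\Escr$. A Markov process $X$ with $L^2(\mu)$-generator $\Lcal$ \emph{dominates $\widehat\Escr$ with constant $\kappa$} if the domain of $\Lcal$ lies in that of $\widehat\Escr$, and on it
\[
 \widehat\Escr(u,u)\leq\kappa\,\langle-\Lcal u,u\rangle .
\]
The basic example, with $\kappa=1$, is a perturbation of $\widehat X$ by a divergence-free drift. No bound on the size or regularity of the antisymmetric part is needed. We write
\[
 \mu_T:=\frac1T\int_0^T\delta_{X_t}\,\dd t,\qquad \widehat\mu_T:=\frac1T\int_0^T\delta_{\widehat X_t}\,\dd t .
\]

\begin{theorem}[Comparison principle]\label{T2}
Assume that $P:=\widehat P_{T/n}$ and $n$ satisfy \eqref{H}. Then
\[
 \Ee[\Ww_p^p(\widehat\mu_T,\mu)]+\Ms_n\asymp\Ms_n+\Gs(\Gamma)
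\]
with constants depending only on $p$. If $X$ dominates $\widehat\Escr$ with constant $\kappa$, then
\begin{equation}\label{comp}
 \Ee[\Ww_p^p(\mu_T,\mu)]\leq C(p,\kappa)\big(\Ee[\Ww_p^p(\widehat\mu_T,\mu)]+\Ms_n\big).
\end{equation}
\end{theorem}

The number $n$ may be much larger than $T$. In the setting of \cite{SW} with $d>2\alpha$ one can take $n\asymp T^{d/(d-2\alpha)}$.

The matching term can be removed when the process and the metric fit together. Let $M$ be compact and let $Q_t=\eup^{tL}$ be a symmetric Markov semigroup. Assume that, for some $d,\beta,c>0$ and uniformly in $x\in M$, $r\in(0,1]$ and $t>0$,
\begin{equation}\label{A}
\begin{gathered}
 \mu(B(x,r))\asymp r^d,\qquad \|Q_t-\mu\|_{1\to\infty}\lesssim t^{-d/\beta}\eup^{-ct},\\
 \int_M\rho(x,y)^p\,Q_t(x,\dd y)\lesssim t^{p/\beta}.
\end{gathered}\tag{A}
\end{equation}
This holds with $\beta=2$ on compact connected manifolds, and with $\beta>2$ for Brownian motion on fractals such as the Sierpi\'nski gasket, cf.\ \cite{Ba}. Let $\lambda_i$ be the non-zero eigenvalues of $-L$, with orthonormal eigenfunctions $\phi_i$, and let $g_i$ be independent standard normal variables. For $\alpha\in(0,1]$ let $\Escr^\alpha$ be the Dirichlet form of $-(-L)^\alpha$, and define
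\[
 r_T:=T^{-1/\max\{1,\,d-\alpha\beta\}},\qquad
 \Gamma^\alpha_T:=\frac1{\sqrt T}\sum_{\lambda_i\leq r_T^{-\beta}}\lambda_i^{-\alpha/2}g_i\phi_i .
\]

\begin{theorem}[Subordinated processes]\label{T3}
Assume \eqref{A} and let $\alpha\in(0,1]$. For every symmetric process $\widehat X$ whose Dirichlet form is comparable with $\Escr^\alpha$, with the same domain,
\[
 \Ee[\Ww_p^p(\widehat\mu_T,\mu)]\asymp r_T^p+\Gs(\Gamma_T^\alpha),\qquad T\gg1 .
\]
Moreover, uniformly over all processes $X$ which dominate $\Escr^\alpha$ with a given constant,
\[
 \Ee[\Ww_p^p(\mu_T,\mu)]\lesssim\Ee[\Ww_p^p(\widehat\mu_T,\mu)],\qquad T\gg1 .
\]
\end{theorem}

Thus the exact order, critical logarithms included, depends only on the equivalence class of the Dirichlet form. On a manifold it equals $\gamma_{\alpha,d}(T)^p$ by the case $Z=0$ of \cite{SW}. Hence \eqref{gamma} is also the exact rate for symmetric jump kernels which are merely measurable and comparable with $\rho^{-d-2\alpha}$ ($\alpha<1$), and for uniformly elliptic forms with measurable coefficients ($\alpha=1$). We do not evaluate $\Gs$ in closed form on a general space, and for non-symmetric processes we claim upper bounds only. Without an assumption such as \eqref{A}, a drift can do harm.

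\begin{proposition}\label{P4}
The term $\Ms_n$ cannot be omitted from \eqref{comp}, even if $p=1$, $M$ is finite and $\widehat X$ is generated by the symmetric part of $\Lcal$.
\end{proposition}

Theorem~\ref{T1} is in the spirit of the formula of Ding, Lee and Peres \cite{DLP} for cover times. Our upper bound starts, as in \cite{SW}, from the deviation inequality of L.~Wu \cite{Wu}. We replace the PDE step by a comparison with a Gaussian vector. For subgaussian vectors such a comparison is due to Talagrand \cite{T87}, and in convex order to Liu and van Handel \cite{Liu,vH}. We use the Bayesian method of Zadik \cite{Za}, which was applied to subgaussian vectors in \cite{IE}. An empirical measure is not subgaussian with the required covariance. The new point, in Proposition~\ref{key}, is that its truncated conditional densities obey the subgaussian energy bound, while the excess can be controlled through the metric. The lower bound uses a Cox process form of the isomorphism theorems of Dynkin type, cf.\ \cite{Ei,Sz}; its loop term is estimated by the upper bound.

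\begin{notation}
We write $\nu(f)=\int f\,\dd\nu$, and $\mu$ also denotes the operator $f\mapsto\mu(f)$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_{1\to\infty}$ refer to the spaces $L^q(\mu)$, and $L_0^2$ is the space of centred functions in $L^2(\mu)$. Operators are compared as quadratic forms. We write $A\lesssim B$ if $A\leq CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In Sections~\ref{S2}--\ref{S5}, constants depend only on $p$ and on the constants in the hypotheses of the statement at hand. A Cox process is a Poisson process with a random intensity measure.
\end{notation}

\section{An entropy form of the deviation inequality}\label{S2}

Until the end of Section~\ref{S5} we fix $P$ and $n$ satisfying \eqref{H}. For a positive semidefinite operator, $\|A\|_{1\to\infty}=\sup_{\|f\|_1\leq1}\langle Af,f\rangle$ is monotone in $A$. Therefore
\begin{equation}\label{green}
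 \Big\|\sum_{k\geq m}a_k(P^k-\mu)\Big\|_{1\to\infty}\leq\frac n{\log(\eup m)},\qquad m\geq1,\ a_k\in[0,1].
\end{equation}
In particular, $P^m$ has a bounded symmetric density $\mathsf p_m$. Put $\ell:=\log(\eup n)$ and
\begin{gather*}
 \Escr_0(u):=n\langle u,(1-P)u\rangle=\frac n2\iint(u(x)-u(y))^2P(x,\dd y)\mu(\dd x),\\
 \Escr_1(u):=\Escr_0(u)+\ell\|u\|_2^2\leq2n\|u\|_2^2 .
\end{gather*}
On $L^2_0$ let $G:=(n(1-P))^{-1}$. It equals $1/n$ plus the covariance of $\Gamma$.

For an integer $j\geq0$ with $2^j\leq2n$ set $l_j:=\lfloor2^{j/6}\rfloor$. A probability density $f$ has \emph{order $j$} if $f\leq2^{1-j}n$, or if $f=\mathsf p_{l_j}(x,\cdot)$ with $x$ outside a fixed null set.

\begin{lemma}\label{forms}
\textup{(a)} $\Escr_1(u)\lesssim\Escr_0(u)$ for $u\in L^2_0$.

\textup{(b)} If $f$ has order $j$, then $\mu(fu^2)\lesssim(j+1)^{-1}\Escr_1(u)$ for $u\in L^2(\mu)$.

\textup{(c)} If $R$ is a symmetric Markov operator and $0\leq h\in L^2(\mu)$, then $\|h-\sqrt{Rh^2}\|_2^2\leq2\langle h,(1-R)h\rangle$.
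\end{lemma}

\begin{proof}
(a) Let $\gamma$ be the spectral gap of $P$. We need $n\gamma\gtrsim\ell$. This is clear if $\gamma\geq\frac12n^{-1/2}$. Otherwise use $n\geq\sum_m\log(\eup m)(1-\gamma)^m$, which follows from \eqref{H}, and keep the terms with $1/\gamma\leq m\leq2/\gamma$.

(b) Let $R:=(n(1-P)+\ell)^{-1}=(n+\ell)^{-1}\sum_{k\geq0}a^kP^k$, where $a=n/(n+\ell)$. For both kinds of density, \eqref{green} gives
\[
 Rf=\frac1\ell+\frac1{n+\ell}\sum_{k\geq0}a^k(P^k-\mu)f\leq\frac1\ell+l_j2^{1-j}+\frac1{\log(\eup l_j)}\lesssim\frac1{j+1}.
\]
Schur's test with the function $\sqrt f$ shows that $\sqrt fR\sqrt f$ has norm at most $\|Rf\|_\infty$ on $L^2(\mu)$. The operator $R^{1/2}fR^{1/2}$ has the same norm, which is the claim.

(c) Expand the square and use $\sqrt{Rh^2}\geq Rh$.
\end{proof}

A \emph{tilt} is a probability measure $\Qq$ with a bounded density with respect to $\Pp$. Its relative entropy is denoted by $\Hs(\Qq)$. Recall that $\Ee[\eup^V]\leq1$ implies $\Ee_\Qq[V]\leq\Hs(\Qq)$. If $\xi$ is a random finite measure with mean $\mu$, then $\Ee_\Qq[\xi]=h_\xi^2\,\mu$ for a bounded function $h_\xi\geq0$, which depends on $\Qq$. We call $\xi$ \emph{concentrated} if
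\[
 \Escr_1(h_\xi-1)\lesssim\Hs(\Qq)\quad\text{for every tilt }\Qq .
\]
Two random measures $\xi,\xi'$ with mean $\mu$ are \emph{close} if $n\|h_\xi-h_{\xi'}\|_2^2\lesssim\Hs(\Qq)$ for every tilt. A measure which is close to a concentrated one is concentrated.

If $\xi$ is concentrated and $f$ has order $j$, then
\begin{equation}\label{tail}
 \Pp(\xi(f)>2+t)\leq\eup^{-c(j+1)t},\qquad t\geq0 .
\end{equation}
Indeed, let $A$ be this event and $\Qq=\Pp(\cdot\,|A)$. Lemma~\ref{forms}(b) gives
\[
 2+t\leq\mu(fh_\xi^2)\leq2+2\mu(f(h_\xi-1)^2)\leq2+\frac C{j+1}\log\frac1{\Pp(A)} .
\]

\begin{lemma}\label{conc}
The measure $\xi_n$ and the empirical measure of $\zeta_1,\dots,\zeta_n$ are concentrated. In the setting of Theorem~\ref{T2}, so are $\mu_T$ and $\widehat\mu_T$.
\end{lemma}

\begin{proof}
Let $f$ be bounded with $\mu(fu^2)\leq\Escr_0(u)$ for all $u$. Then $P\leq1-f/n\leq\eup^{-f/n}$, so $P^{1/2}\eup^{f/n}P^{1/2}$ is a contraction, and
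\[
 \Ee[\eup^{\xi_n(f)}]=\big\langle1,(P^{1/2}\eup^{f/n}P^{1/2})^n1\big\rangle\leq1 .
\]
Since $\mu\leq P$, the same argument applies to the independent sample. In continuous time $\Escr_0\leq T\widehat\Escr$, so $\Lcal+f/(\kappa T)$ is dissipative. As in \cite{Wu}, the Feynman--Kac formula gives $\Ee[\eup^{\mu_T(f)/\kappa}]\leq1$. This includes $X=\widehat X$.

Let $\xi$ be one of these measures, $h=h_\xi$ and $v=h+\delta$ with $\delta>0$. By symmetry and the Cauchy--Schwarz inequality, $\langle u,Pu\rangle\leq\mu(u^2Pv/v)$. We may therefore take $f=n(1-Pv/v)$, and obtain $\mu(fh^2)\lesssim\Hs(\Qq)$. As $\delta\to0$ this becomes $\Escr_0(h)\lesssim\Hs(\Qq)$. Finally, $\mu(h^2)=1$ implies $\|h-1\|_2^2\leq2\|h-\mu(h)\|_2^2$, and Lemma~\ref{forms}(a) applies.
\end{proof}

\begin{lemma}\label{close}
\textup{(a)} Let $\xi$ have mean $\mu$, and let $n\xi'$ be a Cox process with intensity $n\xi$. Then $\xi$ and $\xi'$ are close.

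\textup{(b)} In the setting of Theorem~\ref{T2}, let $Y_k=\widehat X_{kT/n}$. Then $\xi_n$ and $\widehat\mu_T$ are close.
\end{lemma}

\begin{proof}
(a) We use only that, for all bounded $f$,
\begin{equation}\label{subpoi}
 \Ee\big[\exp\big(n\xi'(f)-n\xi(\eup^f-1)\big)\big]\leq1 .
\end{equation}
This gives $n\mu(fh_{\xi'}^2-(\eup^f-1)h_\xi^2)\leq\Hs(\Qq)$. Take $\eup^f=(h_{\xi'}+\delta)/(h_\xi+\delta)$, use $f\geq1-\eup^{-f}$, and let $\delta\to0$. The result is $n\|h_\xi-h_{\xi'}\|_2^2\leq\Hs(\Qq)$.

(b) Let $s=T/n$. For $t\in[0,s]$ put $\xi^t:=\frac1n\sum_{k=1}^n\delta_{\widehat X_{ks-t}}$ and $h_t:=h_{\xi^t}$. Successive conditioning shows that \eqref{subpoi} holds for $\xi'=\xi^0$ and $\xi=\xi^t\widehat P_t$. Hence $n\|h_0-(\widehat P_th_t^2)^{1/2}\|_2^2\leq\Hs(\Qq)$. By Lemmas~\ref{forms}(c) and~\ref{conc},
\[
 n\|h_t-(\widehat P_th_t^2)^{1/2}\|_2^2\leq2\Escr_0(h_t)\lesssim\Hs(\Qq).
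\]
So $n\|h_0-h_t\|_2^2\lesssim\Hs(\Qq)$. It remains to average over $t$, using $\widehat\mu_T=s^{-1}\int_0^s\xi^t\,\dd t$ and the convexity of $b\mapsto(\sqrt a-\sqrt b)^2$.
\end{proof}

Let $g$ be a standard Gaussian sequence. A field $\Upsilon(x)=\mathbf e(x)\cdot g$, with $\mathbf e:M\to\ell^2$ measurable, is \emph{admissible} if $\mu(\Upsilon)=0$, $|\mathbf e|\lesssim1$, and its covariance on $L_0^2$ is $\lesssim G$. For example, $\Gamma$ is admissible. For $z\in\ell^2$ and $f\in L^2_0$ we then have $\langle f,\mathbf e\cdot z\rangle^2\lesssim|z|^2\langle f,Gf\rangle$. The choice $f=G^{-1}(\mathbf e\cdot z)$ and Lemma~\ref{forms}(a) give
\begin{equation}\label{CM}
 \Escr_1(\mathbf e\cdot z)\lesssim|z|^2 .
\end{equation}
If $f$ has order $j$, then by Lemma~\ref{forms}(b), $\mu(f|\Upsilon|)$ is a $C(j+1)^{-1/2}$-Lipschitz function of $g$. Gaussian concentration yields
\begin{equation}\label{gtail}
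 \Pp\big(\mu(f|\Upsilon|)>C+t\big)\leq\eup^{-c(j+1)t},\qquad t\geq0 .
\end{equation}

\begin{lemma}\label{wick}
Let $\psi=\mathbf e\cdot g$ be admissible with $|\mathbf e|\leq1$, and put $\lambda:=1+\frac12(\psi^2-\Ee[\psi^2])$. Then $\lambda\mu$ is concentrated.
\end{lemma}

\begin{proof}
By Talagrand's transport inequality \cite{T96}, the law of $g$ under a tilt $\Qq$ is that of $g'+z$, where $g'$ is standard Gaussian and $\Ee[|z|^2]\leq2\Hs(\Qq)$. Thus $\Ee_\Qq[\lambda]=1+v+w^2/2$ with
\[
 v:=\Ee[(\mathbf e\cdot z)(\mathbf e\cdot g')],\qquad w:=\Ee[(\mathbf e\cdot z)^2]^{1/2},\qquad |v|\leq w .
\]
The function $(1+v+w^2/2)^{1/2}-1$ is Lipschitz on the cone $|v|\leq w$ and vanishes at the origin. So it suffices to bound $\Escr_1(v)$ and $\Escr_1(w)$.

By the triangle inequality and \eqref{CM}, $\Escr_1(w)\leq\Ee[\Escr_1(\mathbf e\cdot z)]\lesssim\Hs(\Qq)$. Next, $v=\mathbf e\cdot A\mathbf e$, where $A$ is the symmetric part of the matrix $(\Ee[z_ig'_k])$. Bessel's inequality gives $\sum_{i,k}A_{ik}^2\leq\Ee[|z|^2]$. Moreover,
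\[
 |v(x)|\leq|A\mathbf e(x)|,\qquad |v(x)-v(y)|\leq2|A\mathbf e(x)-A\mathbf e(y)| .
\]
Applying \eqref{CM} to each row of $A$, we get $\Escr_1(v)\lesssim\Hs(\Qq)$.
\end{proof}

\section{A convex transport functional}\label{S3}

We now replace $\Ww_p^p$ by a finite convex function on a finite-dimensional space. The first lemma is a metric version of an estimate from \cite{Le}.

\begin{lemma}\label{dil}
If $\nu,\nu'$ are probability measures with finite $p$-th moments and $a\in(0,1]$, then $\Ww_p(\nu,\nu')\leq\frac pa\Ww_p(a\nu+(1-a)\nu',\nu')$. Consequently,
\begin{equation}\label{Mm}
 \Ms_m\leq\max\{1,(pn/m)^p\}\,\Ms_n,\qquad m\geq1 .
\end{equation}
\end{lemma}

\begin{proof}
The measures $\nu_k:=\nu+(1-a)^k(\nu'-\nu)$ converge to $\nu$ in $\Ww_p$. Leaving the mass $(1-(1-a)^k)\nu$ in place, we see that $\Ww_p^p(\nu_k,\nu_{k+1})\leq(1-a)^k\Ww_p^p(\nu_0,\nu_1)$. Sum the $p$-th roots and use $1-(1-a)^{1/p}\geq a/p$.

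For $m\leq n$, \eqref{Mm} follows by conditioning the sample of size $n$ on its first $m$ points, using the convexity of $\Ww_p^p$, and taking $a=m/n$. For $m>n$, average over all subsamples of size $n$.
\end{proof}

Let $v_j:=\min\{2^j/n,2/3\}$, and let $J\geq0$ be the first index with $v_J=2/3$. Fix $\epsilon>0$, which will tend to zero at the end; no constant depends on it. The functions
\[
 r_j(x):=\epsilon+\inf\{r>0:\mu(B(x,r))\geq v_j\},\qquad0\leq j\leq J,
\]
are $1$-Lipschitz and increase with $j$.

\begin{lemma}\label{tree}
There are measurable maps $\sigma_0,\dots,\sigma_J:M\to M$ with finite ranges such that $\sigma_0\circ\sigma_0=\sigma_0$, each $\sigma_{j+1}$ is a function of $\sigma_j$, each non-empty fibre of $\sigma_j$ has mass at least $v_j$, and $\rho(x,\sigma_jx)\leq10^{j+1}r_j(x)$.
\end{lemma}

\begin{proof}
Start with $\sigma_{-1}=\mathrm{id}$ and $C_{-1}=0$. Suppose that $\rho(x,\sigma_{j-1}x)\leq C_{j-1}r_j(x)$, and put $b:=4+8C_{j-1}$. Choose points $y_1,y_2,\dots$ successively: among all $x$ whose distance from each earlier point exceeds $br_j(x)$, take one for which $r_j$ is at most twice the infimum. Any two chosen points satisfy
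\[
 \rho(y,y')>\tfrac b2\max\{r_j(y),r_j(y')\}.
\]
The balls $B(y_i,r_j(y_i))$ are therefore disjoint, and the procedure stops. Every $x$ is then within $br_j(x)$ of a chosen point.

Let $\sigma_jx$ be the first chosen point nearest to $\sigma_{j-1}x$. Then $\rho(x,\sigma_jx)\leq C_jr_j(x)$ with $C_j:=2C_{j-1}+b=\frac49(10^{j+1}-1)$. If $x\in B(y_i,r_j(y_i))$, then $r_j(x)\leq2r_j(y_i)$, so $\rho(\sigma_{j-1}x,y_i)\leq\frac b4r_j(y_i)$ and $\sigma_jx=y_i$. Thus the fibre of $y_i$ contains this ball.
\end{proof}

Let $\Iscr_j$ be the partition into the fibres of $\sigma_j$, and let $\Pi_j$ be the conditional expectation under $\mu$ given $\Iscr_j$. Then $\Iscr_J=\{M\}$, and for $I\in\Iscr_j$ the density $\I_I/\mu(I)$ has order $j$. All error terms will be bounded by
\[
 \Qs:=\sum_{j=0}^J4^{-jp}\mu(r_j^p).
\]

\begin{lemma}\label{Q}
We have $\Qs\lesssim\Ms_n+\epsilon^p$. For each $\delta>0$,
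\[
 \Qs\leq\delta\Ms_n+C(p,\delta)\big(\Ee[\Ww_p^p(\xi_n,\mu)]+\epsilon^p\big).
\]
\end{lemma}

\begin{proof}
The open ball $B_x:=B(x,r_j(x)-\epsilon)$ has mass at most $v_j$. Every probability measure $\nu$ satisfies
\[
 \Ww_p^p(\nu,\mu)\geq\int(r_j(x)-\epsilon)^p\,\I_{\{\nu(B_x)=0\}}\,\mu(\dd x).
\]
An independent sample of size $\lceil2^{-j}n\rceil$ misses $B_x$ with probability at least $\eup^{-4}$. With \eqref{Mm} we get $\mu(r_j^p)\lesssim2^{jp}\Ms_n+\epsilon^p$, which proves the first claim. By the spectral theorem and Jensen's inequality,
\[
 \Pp(\xi_n(B_x)=0)=\big\langle1,(P^{1/2}\I_{B_x^c}P^{1/2})^n1\big\rangle\geq(1-v_j)^n\geq\exp(-2^{j+1}).
\]
For the second claim, use this bound for $j\leq j_0$ and the previous one for $j>j_0$, where $j_0=j_0(p,\delta)$ is large.
\end{proof}

Write $\bar\nu$ for the image of $\nu$ under $\sigma_0$. For a random measure $\nu\geq0$,
\begin{equation}\label{disc}
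 \Ee[\nu]\lesssim\mu\quad\Longrightarrow\quad\Ee[\Ww_p^p(\nu,\bar\nu)]\lesssim\Qs .
\end{equation}
For $j<J$ the function $\omega_j(x):=2^{(j+2)(p-1)}\rho(\sigma_jx,\sigma_{j+1}x)^p$ is constant on each $I\in\Iscr_j$, and $\mu(\omega_j)\lesssim80^{jp}\Qs$. With $\vartheta_j:=100^{-jp}$ it follows that
\begin{equation}\label{sum}
 \sum_{j<J}\vartheta_j\sum_{i\leq j}\mu(\omega_i)\lesssim\Qs .
\end{equation}
For a signed measure $\eta$ put
\[
 \tau(\eta):=\sum_{j<J}\sum_{I\in\Iscr_j}\omega_j(I)\,|\eta(I)| .
\]
The cells form a tree. Give the edge from $I\in\Iscr_j$ to its parent the length $\omega_j(I)$. By H\"older's inequality, the tree distance between the leaves containing $x$ and $y$ is at least $\rho(\sigma_0x,\sigma_0y)^p$. The usual formula for transport on a tree gives
\begin{equation}\label{treecost}
 \Ww_p^p(\bar\nu,\bar\nu')\leq\tau(\nu-\nu')\qquad\text{if }\nu(M)=\nu'(M).
\end{equation}

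Let $\Vscr$ be the space of signed measures of total mass zero on $\sigma_0(M)$. Its dual is the space $\Hscr$ of $\Iscr_0$-measurable functions in $L^2_0$. On $\Vscr$ define
\[
 \Psi(\eta):=\min\big\{\Ww_p^p(\theta,\theta')+\tau(\eta-\theta+\theta'):\ 0\leq\theta,\theta'\leq\bar\mu,\ \theta(M)=\theta'(M)\big\}.
\]
This function is even and convex, and $0\leq\Psi\leq\tau$. With its Legendre transform $\Psi^*$ we define, for $\Lambda>0$, the seminorm
\[
 \|\eta\|_\Lambda:=\sup\{\eta(f):f\in\Hscr,\ \Psi^*(f)\leq\Lambda\}\leq\tau(\eta).
\]
We extend functions defined on $\Vscr$ to all finite signed measures $\eta$ by evaluating them at $\bar\eta-\eta(M)\bar\mu$. They are then unchanged if a multiple of $\mu$ is added. A function $u$ is identified with the measure $u\mu$.

\begin{lemma}\label{Psi}
\textup{(a)} $\|\eta\|_\Lambda\leq\Psi(\eta)+\Lambda$. If $\|\eta\|_\Lambda\leq\Lambda$, then $\Psi(\eta)\leq\Lambda$.

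\textup{(b)} If $\nu,\nu'\geq0$ have equal mass and $k\geq1$ is an integer, then
\[
 \Ww_p^p(\bar\mu+\bar\nu,\bar\mu+\bar\nu')\leq(2k)^p\,\Psi((\nu-\nu')/k).
\]
\end{lemma}

\begin{proof}
(a) The first claim is Young's inequality. For the second, let $\Psi^*(f)<\infty$ and $s=\max\{1,\Psi^*(f)/\Lambda\}$. Then $\Psi^*(f/s)\leq\Lambda$. So $\eta(f)\leq s\Lambda$, and $\eta(f)-\Psi^*(f)\leq\Lambda$.

(b) For $k=1$, pass through the non-negative measure $\bar\mu+\bar\nu'-\theta'+\theta$ and use \eqref{treecost}. In general, divide the segment from $\nu'$ to $\nu$ into $k$ equal steps.
\end{proof}

The converse estimate holds on average. A random measure $\nu\geq0$ is \emph{tame} if $\Ee[\nu]\lesssim\mu$ and
\[
 \Pp\big(\nu(I)>(C+t)\mu(I)\big)\leq C\eup^{-c(j+1)t},\qquad I\in\Iscr_j,\ 0\leq j\leq J,\ t\geq0 .
\]
By \eqref{tail} and \eqref{gtail}, the measures $\xi$ and $\xi(M)\mu$ are tame if $\xi$ is concentrated, and $(1+\Upsilon^\pm)\mu$ are tame if $\Upsilon$ is admissible.

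\begin{lemma}\label{fill}
Let $\nu,\nu'$ be tame with $\nu(M)=\nu'(M)$. There is a constant $c\in(0,1]$ such that
\[
 \Ee[\Psi(c(\nu-\nu'))]\lesssim\Ee[\Ww_p^p(\nu,\nu')]+\Qs .
\]
In particular, $\Ee\|\nu-\nu'\|_\Lambda\lesssim\Ee[\Ww_p^p(\nu,\nu')]+\Lambda$ for $\Lambda\geq\Qs$.
\end{lemma}

\begin{proof}
Let $m_j$ be the function equal to $\nu(I)/\mu(I)$ on each $I\in\Iscr_j$, and put $z_j:=(m_j-K)^+$. For a large constant $K\geq1$ we have, pointwise,
\[
 \Ee[z_j]+\Pp(m_j>K/2)\lesssim\vartheta_j .
\]
We construct $\Iscr_0$-measurable functions $0\leq u_0\leq\dots\leq u_J\leq K$ with $\Pi_ju_j=m_j\wedge K$. Start with $u_0=m_0\wedge K$. Given $u_j$, we have
\[
 0\leq m_{j+1}\wedge K-\Pi_{j+1}u_j\leq\Pi_{j+1}z_j .
\]
So we can take $u_{j+1}=u_j+s(K-u_j)$ with a suitable $\Iscr_{j+1}$-measurable $s\in[0,1]$. Where $m_{j+1}\leq K/2$, we have $sK/2\leq\Pi_{j+1}z_j$. Hence
\[
 u_{j+1}-u_j\leq2\Pi_{j+1}z_j+K\I_{\{m_{j+1}>K/2\}},
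\]
and $\Ee[u_{j+1}-u_j]\lesssim\vartheta_j$ pointwise. Put $u:=u_J$. Since $|m_j-\Pi_ju|\leq z_j+\Pi_j(u-u_j)$, \eqref{sum} gives $\Ee[\tau(\nu-u\mu)]\lesssim\Qs$.

Construct $u'$ from $\nu'$ with the same $K$. Both $u\mu$ and $u'\mu$ have mass $\nu(M)\wedge K$, so
\[
 K\Psi((\nu-\nu')/K)\leq\Ww_p^p(\overline{u\mu},\overline{u'\mu})+\tau(\nu-u\mu)+\tau(\nu'-u'\mu).
\]
If $\nu(M)>K$, then $u=u'=K$ and the first term vanishes. Otherwise we bound it by the triangle inequality, \eqref{treecost} and \eqref{disc}. The last assertion follows from Lemma~\ref{Psi}(a).
\end{proof}

\section{The upper bound -- a Gaussian comparison}\label{S4}

Let $\Gamma_0$ be a centred Gaussian vector in $\Hscr\subset L^2(\mu)$ with covariance $1/n$, independent of $\Gamma$, and put
\[
 \Xi:=\Gamma+\Gamma_0 .
\]
All cells have mass at least $1/n$, so $\Gamma_0$ and $\Xi$ are admissible. For $f\in\Hscr$ the variance of $\mu(f\Xi)$ is $\langle f,Gf\rangle$. We will often use that the expected seminorm of a centred Gaussian vector is monotone in its covariance.

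\begin{proposition}\label{key}
Let $\Theta$ be a convex function on $\Vscr$ with $0\leq\Theta\leq\tau$. The following bounds hold with a constant $c>0$ which does not depend on $\Theta$.

\textup{(a)} If $\xi$ is concentrated, then $\Ee[\Theta(c\,\xi)]\leq\Ee[\Theta(\Xi)]+\Qs$.

\textup{(b)} If $\xi,\xi'$ are concentrated and close, then $\Ee[\Theta(c(\xi-\xi'))]\leq\Ee[\Theta(\Gamma_0)]+\Qs$.
\end{proposition}

\begin{proof}
In case (a) let $\eta=\xi$, and give $\Hscr$ the Euclidean norm $|f|_*^2=\langle f,Gf\rangle$. In case (b) let $\eta=\xi-\xi'$ and $|f|_*^2=\|f\|_2^2/n$. In both cases $\|f\|_2^2\leq n|f|_*^2$. A standard Gaussian vector $g$ of $(\Hscr,|\cdot|_*)$ defines the element $\langle\cdot,g\rangle_*$ of $\Vscr$, which has the law of $\Xi$ or of $\Gamma_0$, respectively.

The function $\Theta^*$ is non-negative, and it is infinite outside the compact convex set
\[
 \Bscr:=\{f\in\Hscr:\ \theta(f)\leq\tau(\theta)\text{ for all }\theta\in\Vscr\}.
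\]
Let $F$ be any random element of $\Bscr$, defined on the same probability space as $\eta$. We observe $O_t:=tF+B_t$, where $B$ is an independent Brownian motion in $(\Hscr,|\cdot|_*)$. Put
\[
 \mmse(t):=\Ee\big|F-\Ee[F\,|\,O_t]\big|_*^2,\qquad\As:=\int_0^\infty\mmse(s^2)\,\dd s .
\]
We will prove
\begin{equation}\label{two}
 \As\leq2\Ee[\Theta(g)]+2\Ee[\Theta^*(F)],\qquad\Ee[\eta(F)]\leq C(\As+\Qs).
\end{equation}
The proposition follows if we take $c=1/(2C)$ and let $F$ be a measurable choice of subgradient of $\Theta$ at $c\eta$, because then $0\leq\Theta(c\eta)=c\eta(F)-\Theta^*(F)$.

\medskip\noindent\textbf{Step 1: The area bound.} This is the argument of \cite[Proposition 2.3]{Za} with a penalty term. Take $g$ independent of $F$ and set
\[
 \Phi(s):=\max_{f\in\Bscr}\Big\{\langle f,g\rangle_*-\Theta^*(f)-\frac s2|f-F|_*^2\Big\}.
\]
The maximiser $\widehat F_s$ is a function of $sF+g$, so $\Ee|\widehat F_s-F|_*^2\geq\mmse(s^2)$. The function $\Phi$ is Lipschitz with $\Phi'(s)=-\frac12|\widehat F_s-F|_*^2$ almost everywhere. Also $\Phi(0)=\Theta(g)$ and $\Phi(s)\geq\langle F,g\rangle_*-\Theta^*(F)$. Integration gives the first half of \eqref{two}.

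\medskip\noindent\textbf{Step 2: A martingale decomposition.} For $k\in\mathds Z$ let
\[
 \Fscr_k:=\sigma(O_t:t\leq4^k),\qquad F_k:=\Ee[F\,|\,\Fscr_k],\qquad\Delta_k:=F_k-F_{k-1}.
\]
Conditioning on $\Fscr_k$ is a tilt, with density proportional to $\exp(\langle F,O_t\rangle_*-t|F|_*^2/2)$ for $t=4^k$. Its mean entropy $\Hs_k$ is the mutual information of $F$ and $O_t$. By the I--MMSE formula \cite{GSV}, $\Hs_k=\frac12\int_0^{4^k}\mmse(t)\,\dd t$. Since $\mmse$ is decreasing and $\Ee|\Delta_k|_*^2\leq\mmse(4^{k-1})$, we get
\begin{equation}\label{area}
 \sum_k\big(2^k\Ee|\Delta_k|_*^2+2^{-k}\Hs_k\big)\lesssim\sum_k2^k\mmse(4^k)\lesssim\As .
\end{equation}
Let $m_k=h_k^2$ be a jointly measurable density of $\Ee[\xi\,|\,\Fscr_k]$. For almost every $x$, $(m_k(x))_k$ is a martingale. Since $\xi$ is concentrated, $\Ee[\Escr_0(h_k)]\lesssim\Hs_k$. The bounded martingale $F_k$ tends to $F$ as $k\to\infty$ and to $\Ee[F]$ as $k\to-\infty$. As $\mu(\Ee[F])=0$,
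\[
 \Ee[\xi(F)]=\lim_{N\to\infty}\sum_{|k|\leq N}\Ee[\mu(\Delta_km_k)].
\]
We bound these sums uniformly in $N$. Write $m_k=m_k\wedge K+z_k$, with a large constant $K$.

\medskip\noindent\textbf{Step 3: The truncated part.} The map $h\mapsto h^2\wedge K$ is $2\sqrt K$-Lipschitz. In case (a) this gives
\[
 |\mu(\Delta_k(m_k\wedge K))|\leq|\Delta_k|_*\,\Escr_0(m_k\wedge K)^{1/2}\lesssim|\Delta_k|_*\,\Escr_0(h_k)^{1/2}.
\]
In case (b), with primes referring to $\xi'$,
\[
 |\mu(\Delta_k(m_k\wedge K-m'_k\wedge K))|\lesssim|\Delta_k|_*\sqrt n\,\|h_k-h_k'\|_2 .
\]
In both cases the expectation is $\lesssim2^k\Ee|\Delta_k|_*^2+2^{-k}\Hs_k$, so the sum over $k$ is $\lesssim\As$. It remains to show
\begin{equation}\label{excess}
 \Big|\sum_{|k|\leq N}\Ee[\mu(\Delta_kz_k)]\Big|\lesssim\As+\Qs .
\end{equation}
The proof applies equally to $\xi'$.

\medskip\noindent\textbf{Step 4: Three estimates at level $j<J$.} First, $z_k\leq R_{j,k}+S_{j,k}$, where
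\[
 R_{j,k}:=2\big(h_k-(P^{l_j}m_k)^{1/2}\big)^2,\qquad S_{j,k}:=(2P^{l_j}m_k-K)^+ .
\]
For $R_{j,k}$ we use Lemma~\ref{forms}(c) and $1-P^l\leq l(1-P)$. For $S_{j,k}$ we use $P^lm_k(x)=\Ee[\xi(\mathsf p_l(x,\cdot))\,|\,\Fscr_k]$, Jensen's inequality and \eqref{tail}. If $K$ is large enough, we obtain
\begin{equation}\label{RS}
 \Ee[\mu(R_{j,k})]\lesssim2^{j/6}\Hs_k/n,\qquad\Ee[S_{j,k}(x)]\lesssim\vartheta_j\quad\text{for a.e. }x .
\end{equation}

Second, let $D_j:=\Pi_j-\Pi_{j+1}$, so that $\sum_{j<J}D_j$ is the identity on $\Hscr$. On a cell $I\in\Iscr_j$ with parent $I'$ put $b_j:=\tau(\mu(\cdot\,|I)-\mu(\cdot\,|I'))$. Then $|D_jF|\leq b_j$, and $b_j\leq(\Pi_j+\Pi_{j+1})\sum_{i\leq j}\omega_i$. By \eqref{sum},
\begin{equation}\label{env}
 \sum_{j<J}\vartheta_j\mu(b_j)\lesssim\Qs .
\end{equation}

Third, the cells of $\Iscr_j$ have mass at least $2^j/n$, so $|D_jf(x)|\leq n2^{-j/2}|f|_*$ for $f\in\Hscr$. Also $F-F_k=-4^{-k}(B_{4^k}-\Ee[B_{4^k}|\Fscr_k])$. Hence the $L^q(\Pp)$-norm of $D_j\Delta_k(x)$ is at most $C_qn2^{-j/2-k}$ for each $q<\infty$. Put
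\[
 a_{j,k}:=n2^{-j/3-k}.
\]
Since $(|y|-a)^+\leq a(|y|/a)^{42p}$ and $2^{-7jp}\leq\vartheta_j$, we find
\begin{equation}\label{over}
 \big\|(|D_j\Delta_k(x)|-a_{j,k})^+\big\|_{L^2(\Pp)}\lesssim\vartheta_ja_{j,k}.
\end{equation}

\medskip\noindent\textbf{Step 5: The excess.} Fix $j<J$ and $I\in\Iscr_j$. On $I$ the function $b_j$ is a deterministic constant. We split the range of $k$ according to it.

\smallskip\emph{Case 1: $a_{j,k}\geq b_j$.} These indices, if there are any, form an interval $[-N,k_0]$. For a.e.\ $x\in I$ the sequence $z_k=z_k(x)$ is a non-negative submartingale. Therefore
\[
 A:=z_{-N-1}+\sum_{k=-N}^{k_0}\big(\Ee[z_k|\Fscr_{k-1}]-z_{k-1}\big)
\]
is non-negative, with $\Ee[A]=\Ee[z_{k_0}]$. At the point $x$,
\[
 \Big|\sum_{k=-N}^{k_0}\Ee[z_kD_j\Delta_k]\Big|=\big|\Ee[(z_{k_0}-A)D_jF]\big|\leq2b_j\Ee[z_{k_0}]\lesssim a_{j,k_0}\Ee[R_{j,k_0}]+\vartheta_jb_j .
\]

\emph{Case 2: $a_{j,k}<b_j$.} Here we use
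\[
 z_k|D_j\Delta_k|\leq a_{j,k}(R_{j,k}+S_{j,k})+(|D_j\Delta_k|-a_{j,k})^+m_k .
\]
The function $D_j\Delta_k$ is constant on $I$, and $\Ee[\mu(\I_Im_k)^2]\leq\Ee[\xi(I)^2]\lesssim\mu(I)^2$ by \eqref{tail}. So \eqref{RS} and \eqref{over} give
\[
 \Ee[\mu(\I_Iz_k|D_j\Delta_k|)]\lesssim a_{j,k}\Ee[\mu(\I_IR_{j,k})]+\vartheta_ja_{j,k}\mu(I).
\]
In this case the numbers $a_{j,k}$ sum to at most $2b_j$.

\smallskip Adding both cases over all $I$ and $j$, we bound the left-hand side of \eqref{excess} by a multiple of
\[
 \sum_{j,k}a_{j,k}\Ee[\mu(R_{j,k})]+\sum_j\vartheta_j\mu(b_j)\lesssim\sum_j2^{-j/6}\sum_k2^{-k}\Hs_k+\Qs\lesssim\As+\Qs ,
\]
where we used \eqref{RS}, \eqref{env} and \eqref{area}. This proves \eqref{excess}, and hence \eqref{two}.
\end{proof}

Each of our theorems will be reduced to the hypothesis of the next result.

\begin{proposition}\label{master}
Suppose that $\Lambda\geq\Qs$ and $\Ee\|\Xi\|_\Lambda\lesssim\Lambda$. Then $\Gs(\Upsilon)\lesssim\Lambda$ for every admissible field $\Upsilon$, and $\Ee[\Ww_p^p(\xi,\mu)]\lesssim\Lambda$ for every concentrated random probability measure $\xi$. In particular, $\Ms_n+\Gs(\Gamma)\lesssim\Lambda$.
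\end{proposition}

\begin{proof}
We have $\Ee\|\Upsilon\|_\Lambda\lesssim\Ee\|\Xi\|_\Lambda\lesssim\Lambda$. Let $k:=1+\lfloor\|\Upsilon\|_\Lambda/\Lambda\rfloor$. All moments of a Gaussian seminorm are equivalent, so $\Ee[k^p]\lesssim1$. By Lemma~\ref{Psi}(a), $\Psi(\Upsilon/k)\leq\Lambda$. Lemma~\ref{Psi}(b) and \eqref{disc} now give $\Gs(\Upsilon)\lesssim\Lambda$.

Take $\Upsilon=\Xi$. Lemma~\ref{fill} shows that $\Ee[\Psi(c_1\Xi)]\lesssim\Lambda$ for some $c_1\in(0,1]$. Proposition~\ref{key}(a), with $\Theta=\Psi(c_1\,\cdot)$, yields $\Ee[\Psi(c_2(\xi-\mu))]\lesssim\Lambda$ for some $c_2>0$. By Lemma~\ref{Psi}(b),
\[
 \Ee\big[\Ww_p^p(\bar\mu+c_2\bar\xi,(1+c_2)\bar\mu)\big]\lesssim\Lambda .
\]
Lemma~\ref{dil} and \eqref{disc} give the bound for $\xi$. The bound for $\Ms_n$ is a special case by Lemma~\ref{conc}.
\end{proof}

\begin{lemma}\label{poisson}
Let $\Ncal_u$ be a Poisson process with intensity $un\mu$, where $u\geq1$. Then $\sqrt u\,\Ee\|\Gamma_0\|_\Lambda\lesssim\Ee\|\Ncal_u/n\|_\Lambda$. If $\Lambda\geq\Ms_n+\Qs$, then $\Ee\|\Gamma_0\|_\Lambda\lesssim\Lambda$.
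\end{lemma}

\begin{proof}
Let $V_s$ be the difference of two independent Poisson variables with mean $s\geq1$, and let $g$ be standard normal. If $c$ is small, then
\[
 \Ee[(V_1-t)^+]\geq\frac{\eup^{-2}}{(\lceil t\rceil+1)!}\geq\Ee[(cg-t)^+],\qquad t\geq0 .
\]
By symmetry, $V_1$ dominates $cg$ in convex order. Adding $\lfloor s\rfloor$ copies, we see that $V_s$ dominates $c\sqrt{s/2}\,g$. Apply this on each cell of $\Iscr_0$ to the difference of two independent copies of $\Ncal_u$. The first claim follows.

By Lemma~\ref{close}(a), $\Ncal_1/n$ is concentrated. With $N=\Ncal_1(M)$, \eqref{Mm} gives
\[
 \Ee\big[\Ww_p^p(\Ncal_1/n,N\mu/n)\big]=\Ee\big[\tfrac Nn\Ms_N\I_{\{N\geq1\}}\big]\lesssim\Ms_n .
\]
The second claim now follows from Lemma~\ref{fill}.
\end{proof}

Take $\Lambda=\Ms_n+\Gs(\Gamma)+\Qs$. Lemmas~\ref{fill} and~\ref{poisson} give $\Ee\|\Gamma\|_\Lambda+\Ee\|\Gamma_0\|_\Lambda\lesssim\Lambda$, so Proposition~\ref{master} applies. Using Lemma~\ref{Q} and letting $\epsilon\to0$, we conclude that
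\begin{equation}\label{upper}
 \Ee[\Ww_p^p(\xi,\mu)]\lesssim\Ms_n+\Gs(\Gamma)\qquad\text{for }\xi=\xi_n,\ \widehat\mu_T,\ \mu_T .
\end{equation}

\section{The lower bound -- proof of Theorems~\ref{T1} and~\ref{T2}}\label{S5}

In this section $\|\cdot\|$ stands for $\|\cdot\|_\Lambda$. Let $S_m:=\sum_{k=1}^m\delta_{Y_k}$ and $q:=n/(n+1)$. Let $N$ be independent of the chain, with $\Pp(N=k)=(1-q)q^k$ for $k\geq0$. Then $\Ee[N]=n$.

\begin{lemma}\label{geom}
$\Ee\|S_N\|\leq10\,\Ee\|S_n\|$.
\end{lemma}

\begin{proof}
After cutting $S_N$ into blocks of length $n$, it suffices to show that $\Ee\|S_m\|\leq9\,\Ee\|S_n\|$ for $1\leq m<n$. In this case $n\geq2$, so $\sum_{k\leq n}\log(\eup k)\geq4n/3$, and \eqref{H} implies $\|P^n-\mu\|_{1\to\infty}\leq3/4$.

Consider the centred $\Vscr$-valued functions $b(x):=\delta_{\sigma_0x}-\bar\mu$ and $U_l:=\sum_{0\leq k<l}P^kb$ for $l\leq\infty$. Conditioning $S_n$ on $Y_1$ gives $\mu(\|U_n\|)\leq\Ee\|S_n\|$. From $U_\infty=U_n+(P^n-\mu)U_\infty$ we get $\mu(\|U_\infty\|)\leq4\,\Ee\|S_n\|$. As $U_l=U_\infty-P^lU_\infty$, we have $\mu(\|U_l\|)\leq8\,\Ee\|S_n\|$ for all $l$. Finally, in $\Vscr$,
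\[
 S_m=\Ee[S_n\,|\,Y_1,\dots,Y_m]-PU_{n-m}(Y_m).\qedhere
\]
\end{proof}

Let $R:=qP(1-qP)^{-1}$, and let $\varphi$ be a centred Gaussian field with covariance $R/(2n)$. Since $R1=n$, we can write $\varphi=\varphi_0+\psi$, where $\varphi_0$ is a normal variable with variance $1/2$ and $\psi$ is an independent field with $\mu(\psi)=0$.

An eigenvalue $s$ of $P$ on $L^2_0$ gives the eigenvalue $s/(1-s+1/n)$ of $R$, and \eqref{H} implies $1-s\geq1/(2n)$. So the covariance of $\psi$ lies between $1/6$ and $1/2$ times that of $\Gamma$. In particular, $\psi$ is admissible and $\Ee[\psi^2]\leq1/2$.

For $a\geq0$ let $\Ccal_a$ be a Cox process with intensity $n(a+\varphi)^2\mu$. The following identity is a version of the results of \cite{Ei,Sz}.

\begin{lemma}\label{iso}
$\Ccal_a$ has the law of the sum of $\Ccal_0$ and a Poisson number, with mean $a^2$, of independent copies of $S_N$.
\end{lemma}

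\begin{proof}
We compare generating functionals. For $f:M\to[0,1]$, a Gaussian integration gives
\[
 \Ee\prod_{x\in\Ccal_a}(1-f(x))=\Ee\big[\eup^{-n\mu(f(a+\varphi)^2)}\big]=\Ee\big[\eup^{-n\mu(f\varphi^2)}\big]\,\eup^{-na^2\mu(fy)},
\]
where $y$ is the unique solution of $y+R(fy)=1$. This equation is equivalent to $y=1-q+qP((1-f)y)$. Hence $y(x)=\Ee[\prod_{k=1}^N(1-f(Y_k))\,|\,Y_0=x]$. Integrating the equation gives $n\mu(fy)=1-\mu(y)$. So the last factor above is $\exp(-a^2(1-\mu(y)))$, which is the generating functional of the Poisson sum.
\end{proof}

\begin{proposition}\label{low}
For every $\Lambda>0$ we have $\Ee\|\Xi\|\lesssim\Ee\|\xi_n\|+\Qs$.
\end{proposition}

\begin{proof}
Put $\chi(a):=n^{-1}\Ee\|\Ccal_a-\Ee[\Ccal_a]\|$. By Lemmas~\ref{geom} and~\ref{iso},
\begin{equation}\label{chi}
 \chi(a)\leq\chi(0)+10a^2\,\Ee\|\xi_n\| .
\end{equation}

\noindent\textbf{Step 1: $\chi(a)\gtrsim a\,\Ee\|\Xi\|$ for $a\geq1$.} Conditioning on $\varphi$ and using the symmetry $\varphi\mapsto-\varphi$, we get
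\[
 \chi(a)\geq\Ee\big\|2a\varphi+\varphi^2-\Ee[\varphi^2]\big\|\geq2a\,\Ee\|\psi\|\gtrsim a\,\Ee\|\Gamma\| .
\]
Next take two conditionally independent Cox processes with intensities $n(a\pm\varphi)^2\mu$. Each has the law of $\Ccal_a$. Their sum has the law of $\Ncal_{2a^2}$ plus an independent Cox process with intensity $2n\varphi^2\mu$. By Jensen's inequality and Lemma~\ref{poisson},
\[
 2\chi(a)\geq\Ee\|\Ncal_{2a^2}/n\|\gtrsim a\,\Ee\|\Gamma_0\| .
\]

\noindent\textbf{Step 2: $\chi(0)\lesssim\Ee\|\Xi\|+\Qs$.} Let $\lambda=1+\frac12(\psi^2-\Ee[\psi^2])$, and let $n\xi^*$ be a Cox process with intensity $n\lambda\mu$. By Lemmas~\ref{wick} and~\ref{close}(a), $\xi^*$ is concentrated. Proposition~\ref{key}(a), with $\Theta=\|\cdot\|$, gives
\[
 \Ee\|\lambda\|\leq\Ee\|\xi^*\|\lesssim\Ee\|\Xi\|+\Qs .
\]
Up to a constant function, $\varphi^2-\Ee[\varphi^2]$ equals $2\varphi_0\psi+2\lambda$. Its expected seminorm is thus $\lesssim\Ee\|\Xi\|+\Qs$.

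It remains to treat $\Ccal_0/n-\varphi^2\mu$. Since $\lambda\geq\frac34+\frac12\psi^2$, we have $\varphi^2\leq k\lambda$ with $k:=\lceil3\varphi_0^2+4\rceil$. The expected seminorm of a compensated Poisson process is increasing and subadditive in its intensity. As $k$ is independent of $\psi$,
\[
 \Ee\|\Ccal_0/n-\varphi^2\mu\|\leq\Ee[k]\,\Ee\|\xi^*-\lambda\mu\|\lesssim\Ee\|\Xi\|+\Qs .
\]

Inserting both steps into \eqref{chi}, we find
\[
 a\,\Ee\|\Xi\|\leq C\big(\Ee\|\Xi\|+\Qs+a^2\Ee\|\xi_n\|\big),\qquad a\geq1 .
\]
We may assume $C\geq1$, and the choice $a=2C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The upper bound is \eqref{upper}. Let $\Lambda=\Ee[\Ww_p^p(\xi_n,\mu)]+\Qs$. Lemma~\ref{fill} gives $\Ee\|\xi_n\|\lesssim\Lambda$. By Propositions~\ref{low} and~\ref{master},
\[
 \Ms_n+\Gs(\Gamma)\leq C\big(\Ee[\Ww_p^p(\xi_n,\mu)]+\Qs\big).
\]
Apply Lemma~\ref{Q} with $\delta=1/(2C)$, absorb $\Ms_n/2$ on the left, and let $\epsilon\to0$.
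\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Take $Y_k=\widehat X_{kT/n}$. Lemma~\ref{close}(b) and Proposition~\ref{key}(b) give $\Ee\|\xi_n-\widehat\mu_T\|\lesssim\Ee\|\Gamma_0\|+\Qs$. With Proposition~\ref{low} we obtain, for every $\Lambda>0$,
\begin{equation}\label{cont}
 \Ee\|\Xi\|\lesssim\Ee\|\widehat\mu_T\|+\Ee\|\Gamma_0\|+\Qs .
\end{equation}
For $\Lambda=\Ee[\Ww_p^p(\widehat\mu_T,\mu)]+\Ms_n+\Qs$ the right-hand side is $\lesssim\Lambda$, by Lemmas~\ref{fill} and~\ref{poisson}. Proposition~\ref{master} and Lemma~\ref{Q} then give, as $\epsilon\to0$,
\[
 \Ms_n+\Gs(\Gamma)\lesssim\Ee[\Ww_p^p(\widehat\mu_T,\mu)]+\Ms_n .
\]
Together with \eqref{upper}, this proves both assertions.
\end{proof}

\section{Subordinated processes -- proof of Theorem~\ref{T3}}

Constants may now depend on the space, on $L$, $\alpha$ and $\widehat X$, but not on $T$. Put $r:=r_T$ and $D:=\max\{d,\alpha\beta+1\}$, so that $T=r^{\alpha\beta-D}$. Let $-A$ be the generator of $\widehat X$. By assumption, $A^{-1}\asymp(-L)^{-\alpha}$ on $L_0^2$.

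\medskip\noindent\textbf{Step 1: The choice of $n$.} Subordination and \eqref{A} give $\|\eup^{-t(-L)^\alpha}\|_{1\to\infty}\lesssim t^{-d/(\alpha\beta)}$ for $t\leq1$. Such a bound is equivalent to a Nash inequality for the Dirichlet form \cite[Theorem 2.1]{CKS}, so it passes to comparable forms. So does the spectral gap. Therefore
\begin{equation}\label{ultra}
 \|\widehat P_t-\mu\|_{1\to\infty}+\|\eup^{-t(-L)^\alpha}-\mu\|_{1\to\infty}\lesssim t^{-D/(\alpha\beta)},\qquad t>0 .
\end{equation}
Let $n:=\lfloor c_0r^{-D}\rfloor$ and $P:=\widehat P_{T/n}$. Then $T/n\geq r^{\alpha\beta}/c_0$. As $D>\alpha\beta$, the left-hand side of \eqref{H} is at most $Cc_0^{D/(\alpha\beta)}r^{-D}$. So \eqref{H} holds for a small fixed $c_0$ and all large $T$.

Take $\epsilon=r$. Since $D\geq\max\{d,1\}$, the volume bound gives $r_j\lesssim r+(2^j/n)^{1/D}\lesssim2^jr$. Hence $\Qs\lesssim r^p$. From $1/s\leq(1-\eup^{-s})^{-1}\leq1+1/s$ we get, on $L_0^2$,
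\begin{equation}\label{Gcomp}
 T^{-1}(-L)^{-\alpha}\lesssim G\lesssim n^{-1}+T^{-1}(-L)^{-\alpha}.
\end{equation}
The covariance of $\Gamma_T^\alpha$ is at most $\eup T^{-1}\int_{r^{\alpha\beta}}^\infty(\eup^{-t(-L)^\alpha}-\mu)\,\dd t$, whose kernel is $\lesssim1$ by \eqref{ultra}. Together with \eqref{Gcomp}, this shows that $\Gamma_T^\alpha$ is admissible. If $\lambda_i>r^{-\beta}$, then $T^{-1}\lambda_i^{-\alpha}\leq r^D\lesssim1/n$. So \eqref{Gcomp} also gives
\begin{equation}\label{XiG}
 \Ee\|\Xi\|_\Lambda\lesssim\Ee\|\Gamma_T^\alpha\|_\Lambda+\Ee\|\Gamma_0\|_\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 2: Removing the white noise.} Let $\Lambda\geq\Qs+r^p$ and $t=br^\beta$ with $b\geq1$. On $L_0^2$ the covariance of $Q_t\Gamma_0$ is at most
\[
 n^{-1}Q_{2t}\leq n^{-1}t^{-\alpha}(-L)^{-\alpha}\lesssim b^{-\alpha}G .
\]
Furthermore, $(\Gamma_0-Q_t\Gamma_0)\mu=\nu-\nu'$, where
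\[
 \nu:=\big(\Gamma_0^++Q_t(\Gamma_0^-)\big)\mu,\qquad\nu':=\big(Q_t(\Gamma_0^+)+\Gamma_0^-\big)\mu .
\]
These measures are tame by \eqref{gtail}, because $Q_t\I_I/\mu(I)$ has order $j$ for $I\in\Iscr_j$. Transport along the kernel $Q_t$ and \eqref{A} give $\Ee[\Ww_p^p(\nu,\nu')]\lesssim b^{p/\beta}r^p$. By Lemma~\ref{fill},
\[
 \Ee\|\Gamma_0\|_\Lambda\lesssim b^{-\alpha/2}\Ee\|\Xi\|_\Lambda+b^{p/\beta}\Lambda .
\]
Insert this into \eqref{cont} and \eqref{XiG}, and fix $b$ so large that the first term can be absorbed. We get
\[
 \Ee\|\Xi\|_\Lambda\lesssim\min\big\{\Ee\|\widehat\mu_T\|_\Lambda,\ \Ee\|\Gamma_T^\alpha\|_\Lambda\big\}+\Lambda .
\]
Now choose $\Lambda:=\Qs+r^p+\min\{\Ee[\Ww_p^p(\widehat\mu_T,\mu)],\Gs(\Gamma_T^\alpha)\}$. By Lemma~\ref{fill}, Proposition~\ref{master} applies. A process which dominates $\Escr^\alpha$ also dominates $\widehat\Escr$, and so
\begin{equation}\label{all}
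\begin{split}
 &\Gs(\Gamma_T^\alpha)+\Ee[\Ww_p^p(\widehat\mu_T,\mu)]+\Ee[\Ww_p^p(\mu_T,\mu)]\\
 &\qquad\lesssim r^p+\min\big\{\Ee[\Ww_p^p(\widehat\mu_T,\mu)],\Gs(\Gamma_T^\alpha)\big\}.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 3: $\Ee[\Ww_p^p(\widehat\mu_T,\mu)]\gtrsim r^p$.} Suppose first that $D>d$, so that $r=1/T$. Let $f\in L^2_0$ be $1$-Lipschitz and non-zero. It is bounded, and $\langle f,\widehat P_tf\rangle>0$. For $T\geq2$,
\[
 \Ee[\Ww_1(\widehat\mu_T,\mu)]\gtrsim\Ee[\widehat\mu_T(f)^2]\geq\frac1T\int_0^1\langle f,\widehat P_tf\rangle\,\dd t\gtrsim r ,
\]
and Jensen's inequality gives the claim.

Now let $D=d$. Fix $x$ and put $B:=B(x,r)$. By \eqref{A}, if $t=c_1r^\beta$ with a small constant $c_1$, the function $v:=1\wedge2Q_t\I_{B(x,2r)}$ equals $1$ on $B$. It satisfies $\|v\|_2^2\lesssim r^d$ and $\widehat\Escr(v,v)\lesssim t^{-\alpha}r^d\lesssim1/T$. Put $u:=1-v$, which vanishes on $B$. The Feynman--Kac formula and Jensen's inequality for the spectral measure of $u$ give
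\[
 \Pp(\widehat\mu_T(B)=0)^{1/2}=\lim_{k\to\infty}\big\|\eup^{-T(A+k\I_B)/2}1\big\|_2\geq\|u\|_2\exp\Big(-\frac{T\widehat\Escr(v,v)}{2\|u\|_2^2}\Big)-\|v\|_2 .
\]
For large $T$ this is bounded below by a positive constant, uniformly in $x$. Hence
\[
 \Ee[\Ww_p^p(\widehat\mu_T,\mu)]\geq r^p\int\Pp\big(\widehat\mu_T(B(x,r))=0\big)\,\mu(\dd x)\gtrsim r^p .
\]
Together with \eqref{all}, this proves Theorem~\ref{T3}.\qed

\section{A drift which slows down convergence -- proof of Proposition~\ref{P4}}

Let $T$ be a large integer, $N=T^2$ and $M=\mathds Z_N\times\{-1,1\}$. With $b:=\frac12(\I_{\{0\}}-\I_{\{1\}})$ and a parameter $R$, put
\[
 \mu(v,s):=\frac{1+sb(v)}{2N},\qquad\rho((v,s),(v',s')):=|s-s'|+R^{-1}\I_{\{v\neq v'\}} .
\]
The first coordinate $V_t$ of $X$ steps from $v$ to $v+1$ at rate $1$. It is refreshed, that is, redrawn uniformly, at rate $T^{-1/2}$. After each such event, and in addition at rate $R$, the sign is redrawn from $\mu(\cdot\,|\,v)$, where $v$ is the current position. The measure $\mu$ is invariant. The symmetric part of the generator describes the same dynamics with steps $\pm1$ at rate $1/2$ each.

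Since $\|\widehat P_t-\mu\|_{1\to\infty}\leq4N\eup^{-t/\sqrt T}$, \eqref{H} holds with $n=1$. For either process the signs average out as $R\to\infty$. Hence $T$ times the expected $\Ww_1$-distance tends to $\Ee|U|$, where $U:=\int_0^Tb(V_t)\,\dd t$.

\smallskip\emph{The symmetric process.} In time $\sqrt T$ the first coordinate visits $O(T^{1/4})$ sites on average. So it visits $\{0,1\}$ before time $T$ with probability $O(T^{3/4}/N)$. Its Dirichlet form at a function $u$ is at least
\[
 \frac{(u(0)-u(1))^2}{2N}=2N\langle b,u\rangle^2 .
\]
Therefore $\Ee[U^2]\leq2T\int_0^\infty\langle b,\widehat P_tb\rangle\,\dd t\leq T/N$. The Cauchy--Schwarz inequality gives $\Ee|U|\lesssim T^{7/8}/N$.

\smallskip\emph{The process with drift.} The expected number of steps from $-1$ to $0$ before time $T-4$ is $(T-4)/N$. Starting from $0$ or from $2$, the expected number of such steps within time $T$ is $O(T/N)=o(1)$. So a first such step occurs before time $T-4$ with probability $\gtrsim T/N$.

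Given this step, the following has probability bounded below: the walk stays at $0$ for a time in $[2,3]$, steps to $1$, steps on to $2$ within time $1$, and makes no further step from $-1$ to $0$ before time $T$. In that case $U\geq1/2$, unless the walk starts in $\{0,1\}$ or is refreshed into this set. The latter has probability $O(\sqrt T/N)$. Thus $\Ee|U|\gtrsim T/N$.

For large $R$ we conclude that $\Ee[\Ww_1(\mu_T,\mu)]\gtrsim T^{1/8}\,\Ee[\Ww_1(\widehat\mu_T,\mu)]$.\qed

\end{document}
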